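# MUON STATIONARITY FROM ONE POTENTIAL AND TWO FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Muse analysis gives an explicit stationarity bound for Muon under any fixed matrix representation, with either the exact polar factor or any fixed number of practical Newton–Schulz steps. Its proof encloses the critical points of a quintic numerically and develops a separate estimate for the accumulated momentum error. Is either step necessary? We give a self-contained proof that uses neither. Two factorizations control the quintic without differentiating it. The momentum error cancels inside a one-step inequality for the objective plus the squared conditional bias of the momentum. The proof keeps the original assumptions, schedules, and nuclear-norm criterion, and it yields slightly smaller constants. The same inequality recovers the comparison with normalized momentum under row-block curvature.

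## 1 INTRODUCTION

Muon trains neural networks by approximately orthogonalizing matrix momentum with a tuned Newton–Schulz (NS) iteration (Jordan et al., 2024). Its convergence theory now covers exact polar factors (Li & Hong, 2025; Shen et al., 2025), inexact polar oracles (Shulgin et al., 2025; Choudhury et al., 2026), Taylor NS polynomials (Kim & Oh, 2026), and the coefficients used in practice (Chang et al., 2025; Wang et al., 2026; Peng et al., 2026). We revisit the main convergence theorem of Muse (Chang et al., 2026, Theorem 3.3). It combines the practical coefficients, horizon-free schedules, and explicit nuclear-norm constants, with no condition on the momentum spectrum. Its proof uses six auxiliary lemmas, which prompts the question: **how little is needed to obtain the full bound, constants included?**

We first consider the polynomial. The tuned quintic is not monotone, and the Muse proof locates its two turning points, one of them to six decimal places. We instead place it between two quintics whose bounds can be read off from a factorization.

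We then consider the momentum error. We use a potential of the familiar form "objective plus squared estimation error" (Cutkosky & Orabona, 2019; Fatkhullin et al., 2023), measuring the error just before the next sample is drawn. The argument then consists of one deterministic inequality and one variance computation. The initial term and the finiteness of all expectations come from the same inequality. This note makes two contributions:

- **Algebraic bounds for the quintic.** We derive the invariant interval and lower envelope of Chang et al. (2025; 2026) by comparing coefficients and factoring. No root is located.

- **A shorter route to stationarity.** One telescoping inequality proves the Muse theorem (Section 3.1). Substituting different constants proves its row-block proposition (Section 3.2).

Table 1 compares the two proofs. Appendix A identifies the ingredients taken from earlier work, and Appendix B contains the entire proof of the theorem.

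Table 1: **Steps in the two proofs.**

| Step | Chang et al. (2026) | This note |
|---|---|---|
| Upper bound on the quintic | Count critical points; enclose the maximizer in $(0.554,0.555)$ | One factorization |
| Lower bound on the quintic | Two envelopes; enclose the minimizer in $(1.050136,1.050137)$ | One envelope, one factorization |
| Momentum error | Initial estimate, recursion, sequence lemma, summed bound | Cancels within one step |
| Integrability | Separate displacement and moment estimates | Follows from that step |
| Row-block comparison | Tracking and summation are repeated | Substitution |

## 2 SPECTRAL UPDATES UNDER A FIXED REPRESENTATION

We work in the setting of Chang et al. (2026). We write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms, and $\langle\cdot,\cdot\rangle_F$ for the trace inner product. A representation is a fixed linear bijection $T:\mathbb R^{m\times n}\to\mathbb R^{p\times q}$, $p\le q$, that preserves this inner product. A matrix $\mathbf A\in\mathbb R^{p\times q}$ has $p$ singular values, so
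$$\|\mathbf A\|_*\le\sqrt p\,\|\mathbf A\|_F,\qquad \|\mathbf A\|_F\le\sqrt p\,\|\mathbf A\|_2. \tag{1}$$

**Exact polar and Newton–Schulz maps.** Let $\mathbf A\ne\mathbf 0$ have compact SVD $\mathbf U\mathbf\Sigma\mathbf V^\top$. Its polar factor is $\mathrm{Orth}(\mathbf A)=\mathbf U\mathbf V^\top$. Its $J$-step NS image is $\mathcal N_J(\mathbf A)=\mathbf X_J$, where, in real arithmetic,
$$\mathbf X_0=\frac{\mathbf A}{\|\mathbf A\|_F},\qquad \mathbf X_{j+1}=3.4445\,\mathbf X_j-4.775\,(\mathbf X_j\mathbf X_j^\top)\mathbf X_j+2.0315\,(\mathbf X_j\mathbf X_j^\top)^2\mathbf X_j. \tag{2}$$
Both maps send zero to zero.

Algorithm 1 applies either map to minimize a possibly nonconvex function $f$. Let $\mathbf G_t=\nabla f(\mathbf W_t)$. The history $\mathcal F_t$ contains $\mathbf W_1$ and the first $t$ stochastic gradients. Both maps are Borel, so $\mathbf M_t$ and $\mathbf W_{t+1}$ are $\mathcal F_t$-measurable.

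**Algorithm 1** Muse with decreasing schedules (Chang et al., 2026)

1. **Input:** $\mathbf W_1$, $T$, $\eta>0$, $0<\alpha\le1$, and $\mathcal P\in\{\mathrm{Orth},\mathcal N_J\}$. Put $\mathbf M_0=\mathbf 0$.
2. **For** $t=1,2,\dots$, with $\eta_t=\eta t^{-3/4}$ and $r_t=\alpha t^{-1/2}$:
   - Sample a stochastic gradient $\widehat{\mathbf G}_t$ at $\mathbf W_t$.
   - Set $\mathbf M_t=(1-r_t)\mathbf M_{t-1}+r_t\widehat{\mathbf G}_t$.
   - Set $\mathbf D_t=T^{-1}(\mathcal P(T(\mathbf M_t)))$ and $\mathbf W_{t+1}=\mathbf W_t-\eta_t\mathbf D_t$.

## 3 STATIONARITY THROUGH A SINGLE POTENTIAL

We state the general bound first and check that it contains the Muse theorem. We then specialize to row-block curvature.

### 3.1 Exact Polar and Finite-Step Newton–Schulz Updates

**Assumption 3.1.** *The gradient of $f$ is $L$-Lipschitz in the Frobenius norm, $f\ge f^\star$, and*
$$\Delta:=\mathbb E[f(\mathbf W_1)]-f^\star+(1-\alpha)^2\,\mathbb E\|\mathbf G_1\|_F^2<\infty.$$

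**Assumption 3.2.** *For all $t$, $\mathbb E[\widehat{\mathbf G}_t\mid\mathcal F_{t-1}]=\mathbf G_t$ and $\mathbb E[\|\widehat{\mathbf G}_t-\mathbf G_t\|_F^2\mid\mathcal F_{t-1}]\le\sigma^2$.*

**Theorem 3.1.** *For exact polar, let $c=B=1$. For $\mathcal N_J$ with $J\ge1$, let $B=5/4$ and take any*
$$0<c\le \kappa_J:=\max\left\{\frac{2}{3\sqrt p},\ \frac{4\cdot3^J}{p+6\cdot3^J}\right\}.$$
*Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies, for every $K\ge1$,*
$$\min_{1\le t\le K}\mathbb E\|T(\mathbf G_t)\|_*\le\frac{1}{c\eta K^{1/4}}\left[\Delta+(1+\ln K)\left(\frac{\sqrt2L^2B^2p\eta^2}{\alpha}+\alpha^2\sigma^2+\frac{\sqrt2(c+B)^2p\eta^2}{4\alpha}+\frac{LB^2p\eta^2}{2}\right)\right]. \tag{3}$$

Appendix B proves this theorem.

**Remark 3.1.** *Theorem 3.3 of Chang et al. (2026) is (3) for $K\ge2$, with the bracket replaced by*
$$\Delta+\alpha^2\sigma^2+(1+\ln K)\left(\frac{2\sqrt2L^2B^2p\eta^2}{\alpha}+\alpha^2\sigma^2+\frac{(c+B)^2p\eta^2}{2\alpha}+\frac{LB^2p\eta^2}{2}\right).$$
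*This dominates our bracket term by term. For NS, that theorem uses $c=1/(2\sqrt p)$ for every $J$ and $c=\max\{1/(2\sqrt p),\,972/(p+1458)\}$ for $J=5$. Both choices are allowed above, because $4\cdot3^5=972$ and $6\cdot3^5=1458$. Hence every case of the original theorem follows.*

### 3.2 Comparison with Normalized Momentum under Row-Block Curvature

Now let $T$ be the identity on $\mathbb R^{p\times q}$, and partition the rows into nonempty groups $I_1,\dots,I_k$. We keep the momentum and schedules of Algorithm 1 and compare the three directions in Table 2.

**Assumption 3.3.** *The function $f$ is $C^2$. On every update segment of the three methods, its Hessian $\mathbf H$ and the principal group blocks $\mathbf H_{jj}$ satisfy $\|\mathbf H_{jj}\|_2\le L_j$ and $\|\mathbf H-\operatorname{blkdiag}_j\mathbf H_{jj}\|_2\le\varepsilon$.*

Define the size-weighted averages
$$L_{\rm avg}=\frac1p\sum_j|I_j|L_j,\qquad L_{\rm rms}=\Big(\frac1p\sum_j|I_j|L_j^2\Big)^{1/2}.$$
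In the notation of Chang et al. (2026), these are $\max_jL_j/h_1$ and $\max_jL_j/\sqrt{h_2}$.

Table 2: **Directions and constants.** Each direction is zero when $\mathbf M_t=\mathbf 0$.

| $i$ | $\mathbf D_t$ | $\gamma_i$ | $b_i$ | $\mu_i$ | $\nu_i$ |
|---|---|---|---|---|---|
| 1 | $\mathcal N_5(\mathbf M_t)/\sqrt p$ | $\max\{\frac1{2\sqrt p},\frac{972}{p+1458}\}$ | $5/4$ | $L_{\rm avg}$ | $L_{\rm rms}$ |
| 2 | $\mathrm{Orth}(\mathbf M_t)/\sqrt p$ | $1$ | $1$ | $L_{\rm avg}$ | $L_{\rm rms}$ |
| 3 | $\mathbf M_t/\lVert\mathbf M_t\rVert_F$ | $1$ | $1$ | $\max_jL_j$ | $\max_jL_j$ |

**Proposition 3.2** (Chang et al., 2026, Proposition 3.4)**.** *Let Assumptions 3.1–3.3 hold, suppose $R:=\Delta+2\alpha^2\sigma^2>0$, and put*
$$C_i=\frac1{\gamma_i^2}\left(\frac{2\sqrt2\,b_i^2(\nu_i+\varepsilon)^2}{\alpha}+\frac{(\gamma_i+b_i)^2}{2\alpha}+\frac{b_i^2(\mu_i+\varepsilon)}2\right).$$
*With base step $\eta=\gamma_i^{-1}\sqrt{R/C_i}$, method $i$ satisfies, for every $K\ge1$,*
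$$\min_{1\le t\le K}\mathbb E\|\mathbf G_t\|_*\le\frac{2(1+\ln K)\sqrt{pRC_i}}{K^{1/4}}. \tag{4}$$
*Unless all $L_j$ coincide, $C_2<C_3$. The bound for method 1 is smaller than that for method 3 exactly when $C_1<C_3$.*

Appendix C proves this proposition.

## 4 DISCUSSION

The polynomial enters the theorem only through a norm bound and an alignment bound. The sampling noise enters only through the orthogonality of a fresh error to the past. Treating each directly removes both the root enclosures and the separate tracking analysis. The rate remains $O(K^{-1/4}\ln K)$ and, as in the original theorem, concerns real arithmetic.

## APPENDIX

## A MORE RELATED WORK

► **Bounds for the practical quintic.** The interval $[0,5/4]$, the envelope $\min\{3s,2/3\}$, and the summation over singular values in Lemma B.2 come from Chang et al. (2025; 2026). The first of these papers states $\kappa_J$ for every $J$. What we add is the factorization proof of Lemma B.1. Its lower comparison polynomial combines the classical NS cubic with a multiple of $y(1-y^2)^2$, as the Taylor quintic in Kim & Oh (2026) does. Li & Tan (2026) use the extrema of the composed map's amplification factor as constants. Their positivity and finiteness are quick to establish, but do not supply the explicit values needed here. The nuclear-norm alignment bounds of Roy & Chakraborty (2026) and Peng et al. (2026) assume a floor on the nonzero singular values.

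► **Descent and momentum tracking.** The passage from alignment with momentum to alignment with the gradient, in (12), follows Cutkosky & Mehta (2020). The usual next step is to bound the momentum error separately, often by expanding it into initialization, noise, and drift (Shulgin et al., 2025; Choudhury et al., 2026). Wang et al. (2026) and Peng et al. (2026) use separate tracking bounds to obtain Frobenius-norm rates for the practical quintic with horizon-dependent schedules. Those results also cover Nesterov momentum, which Algorithm 1 does not use.

► **Potential functions.** Adding a squared gradient-estimation error to the objective is an established technique (Cutkosky & Orabona, 2019; Fatkhullin et al., 2023). Li & Tan (2026) apply it to stabilized Muon with exact gradients and a small constant step. Lemma B.3 is a variant of this technique. It puts the conditional bias in the potential and uses the next weight $r_{t+1}$ in Young's inequality. The first choice absorbs the initial estimate, and the second makes the sequence lemma of the Muse proof unnecessary.

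## B PROOF OF THEOREM 3.1

We bound the NS map, prove the potential inequality, and combine them. The only outside facts used are the SVD, elementary norm inequalities, and the quadratic upper bound for a function with Lipschitz gradient.

### B.1 Newton–Schulz bounds by factorization

**Lemma B.1.** *The polynomial $\phi(s)=3.4445s-4.775s^3+2.0315s^5$ satisfies*
$$\min\{3s,\,2/3\}\le\phi(s)\le5/4\qquad\text{for }0\le s\le5/4.$$

*Proof.* **Upper bound.** Put $x=4s/5\in[0,1]$. Then
$$\begin{aligned}\tfrac45\phi(s)&\overset{(\circ)}{\le}3.45x-7.45x^3+5x^5\\ &\overset{(\star)}{\le}3.5x-7.5x^3+5x^5\\ &=x+\tfrac52(1-x)\,(x+x^2)(1-2x^2)\\ &\overset{(\bullet)}{\le}x+(1-x)=1.\end{aligned}$$
Step $(\circ)$ compares coefficients, using $4.775\,(5/4)^2>7.45$ and $2.0315\,(5/4)^4<5$. Step $(\star)$ uses $x^3\le x$. Step $(\bullet)$ applies $uv\le(u+v)^2/4$, valid for all real $u,v$:
$$(x+x^2)(1-2x^2)\le\tfrac14\big(1+x(1-x)\big)^2\le\tfrac{25}{64}<\tfrac25.$$

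**Lower bound.** If $s\le0.3$, then $\phi(s)\ge(3.4445-4.775\cdot0.09)s\ge3s$. Otherwise put $y=0.95s>1/4$. Then
$$\begin{aligned}\phi(s)&\overset{(\circ)}{\ge}3.62y-5.57y^3+2.62y^5\\ &=y-0.33y^3+2.62\,y(1-y^2)^2\\ &\ge y-\tfrac13y^3+2y(1-y^2)^2\\ &=\tfrac23+(1-y)^2\Big[2y(1+y)^2-\tfrac{2+y}3\Big]\overset{(\star)}{\ge}\tfrac23.\end{aligned}$$
Step $(\circ)$ compares coefficients of powers of $s$:
$$3.62(0.95)<3.4445,\qquad 5.57(0.95)^3>4.775,\qquad 2.62(0.95)^5<2.0315.$$
Step $(\star)$ holds because $2y(1+y)^2\ge3y\ge(2+y)/3$ for $y\ge1/4$. □

**Lemma B.2.** *For $\mathcal P\in\{\mathrm{Orth},\mathcal N_J\}$ and the corresponding $(c,B)$ in Theorem 3.1, every $\mathbf A\in\mathbb R^{p\times q}$ satisfies*
$$\|\mathcal P(\mathbf A)\|_2\le B,\qquad\langle\mathbf A,\mathcal P(\mathbf A)\rangle_F\ge c\|\mathbf A\|_*. \tag{5}$$

*Proof.* The cases $\mathbf A=\mathbf 0$ and $\mathcal P=\mathrm{Orth}$ follow from the definitions. For $\mathcal N_J$, scale $\mathbf A$ so that its singular values satisfy $\sum_is_i^2=1$. Iteration (2) keeps the singular vectors and replaces each $s_i$ by $z_i=\phi^{\circ J}(s_i)$. Applying Lemma B.1 $J$ times gives
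$$\min\{3^Js_i,\,2/3\}\le z_i\le5/4.$$
This proves the norm bound. Since $s_i\le1$, it also gives $z_i\ge\frac23s_i$, so by (1),
$$Z:=\langle\mathbf A,\mathcal N_J(\mathbf A)\rangle_F=\sum_is_iz_i\ge\frac23\ge\frac{2}{3\sqrt p}\|\mathbf A\|_*.$$
Next, $s_i\le\frac32s_iz_i+\frac1{6\cdot3^J}$. This is immediate if $z_i\ge2/3$, and follows from the AM–GM inequality if $z_i\ge3^Js_i$. Summing over $i$ and using $1\le\frac32Z$ gives
$$\|\mathbf A\|_*\le\frac32Z+\frac p{6\cdot3^J}\le\frac{p+6\cdot3^J}{4\cdot3^J}\,Z.$$
Thus $Z\ge\kappa_J\|\mathbf A\|_*\ge c\|\mathbf A\|_*$. □

### B.2 The potential inequality

**Lemma B.3.** *Run Algorithm 1 with any $\mathcal F_t$-measurable directions $\mathbf D_t$, under Assumptions 3.1 and 3.2, and write $\mathbf S_t=\mathbf M_t-\mathbf G_t$. Suppose that random variables $g_t\ge0$ and constants $a,\Lambda,Q\ge0$ satisfy, for all $t$,*
$$f(\mathbf W_{t+1})\le f(\mathbf W_t)-\eta_tg_t+a\eta_t\|\mathbf S_t\|_F+\frac{Q\eta_t^2}2,\qquad\|\mathbf G_{t+1}-\mathbf G_t\|_F\le\Lambda\eta_t. \tag{6}$$
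*Then, for every $K\ge1$,*
$$\min_{1\le t\le K}\mathbb Eg_t\le\frac{\Delta+(1+\ln K)(\alpha^2\sigma^2+C\eta^2)}{\eta K^{1/4}},\qquad C:=\frac{\sqrt2}{\alpha}\Big(\Lambda^2+\frac{a^2}4\Big)+\frac Q2. \tag{7}$$

*Proof.* Define the conditional bias of the momentum and the potential by
$$\mathbf Y_t=(1-r_t)(\mathbf M_{t-1}-\mathbf G_t),\qquad\Phi_t=\mathbb E\big[f(\mathbf W_t)-f^\star+\|\mathbf Y_t\|_F^2\big]\ge0.$$
Since $\mathbf M_0=\mathbf 0$, we have $\Phi_1=\Delta$.

**The update.** Write $r=r_{t+1}\in(0,1)$. From $\mathbf Y_{t+1}=(1-r)(\mathbf S_t+\mathbf G_t-\mathbf G_{t+1})$ and convexity of the square,
$$\|\mathbf Y_{t+1}\|_F^2\le\Big((1-r)\|\mathbf S_t\|_F+r\cdot\frac{\Lambda\eta_t}r\Big)^2\le(1-r)\|\mathbf S_t\|_F^2+\frac{\Lambda^2\eta_t^2}r. \tag{8}$$
Young's inequality in (6) gives
$$\eta_tg_t+f(\mathbf W_{t+1})\le f(\mathbf W_t)+r\|\mathbf S_t\|_F^2+\frac{a^2\eta_t^2}{4r}+\frac{Q\eta_t^2}2. \tag{9}$$
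The schedules satisfy $\eta_t^2\le\eta^2/t$ and, because $t+1\le2t$, also $\eta_t^2/r\le\sqrt2\eta^2/(\alpha t)$. Adding (8) and (9) therefore yields
$$\eta_tg_t+f(\mathbf W_{t+1})+\|\mathbf Y_{t+1}\|_F^2\le f(\mathbf W_t)+\|\mathbf S_t\|_F^2+\frac{C\eta^2}t. \tag{10}$$

**The sample.** We have $\mathbf S_t=\mathbf Y_t+r_t(\widehat{\mathbf G}_t-\mathbf G_t)$, where $\mathbf Y_t$ is $\mathcal F_{t-1}$-measurable. If $\Phi_t<\infty$, the two summands are orthogonal in $L^2$ by Assumption 3.2. Hence $\mathbb E\|\mathbf S_t\|_F^2\le\mathbb E\|\mathbf Y_t\|_F^2+\alpha^2\sigma^2/t$. Subtracting $f^\star$ in (10) and taking expectations of nonnegative terms gives
$$\eta_t\,\mathbb Eg_t+\Phi_{t+1}\le\Phi_t+\frac{\alpha^2\sigma^2+C\eta^2}t. \tag{11}$$
In particular $\Phi_{t+1}<\infty$, so (11) holds for every $t$ by induction. Sum it over $t\le K$. The bounds $\Phi_{K+1}\ge0$, $\sum_{t\le K}1/t\le1+\ln K$, and $\sum_{t\le K}\eta_t\ge K\eta_K=\eta K^{1/4}$ give (7). □

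### B.3 The stationarity bound

*Proof of Theorem 3.1.* Since $T$ is an isometry, (1) and (5) give $\|\mathbf D_t\|_F\le B\sqrt p$ and $\langle\mathbf M_t,\mathbf D_t\rangle_F\ge c\|T(\mathbf M_t)\|_*$. Therefore
$$\langle\mathbf G_t,\mathbf D_t\rangle_F\overset{(\circ)}{\ge}c\|T(\mathbf M_t)\|_*-B\sqrt p\,\|\mathbf S_t\|_F\overset{(\star)}{\ge}c\|T(\mathbf G_t)\|_*-(c+B)\sqrt p\,\|\mathbf S_t\|_F. \tag{12}$$
Step $(\circ)$ is Cauchy–Schwarz, and $(\star)$ is the triangle inequality together with (1). Smoothness gives
$$f(\mathbf W_{t+1})\le f(\mathbf W_t)-\eta_t\langle\mathbf G_t,\mathbf D_t\rangle_F+\frac{L\eta_t^2}2\|\mathbf D_t\|_F^2,\qquad\|\mathbf G_{t+1}-\mathbf G_t\|_F\le L\eta_t\|\mathbf D_t\|_F.$$
So (6) holds with
$$g_t=c\|T(\mathbf G_t)\|_*,\qquad a=(c+B)\sqrt p,\qquad\Lambda=LB\sqrt p,\qquad Q=LB^2p.$$
Dividing (7) by $c$ gives (3). □

## C PROOF OF PROPOSITION 3.2

*Proof.* Fix $i$ and drop the index from $\gamma_i,b_i,\mu_i,\nu_i$. By (1) and (5), each direction in Table 2 satisfies $\|\mathbf D_t\|_F\le b$ and $\langle\mathbf M_t,\mathbf D_t\rangle_F\ge\gamma\|\mathbf M_t\|_*/\sqrt p$. The two steps of (12) then give
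$$\langle\mathbf G_t,\mathbf D_t\rangle_F\ge\frac\gamma{\sqrt p}\|\mathbf G_t\|_*-(\gamma+b)\|\mathbf S_t\|_F.$$

Let $w_j$ be the squared Frobenius norm of the rows of $\mathbf D_t$ in $I_j$. For $i=1,2$, each row has norm at most $\|\mathbf D_t\|_2\le b/\sqrt p$, so $w_j\le b^2|I_j|/p$. For $i=3$, we have $\sum_jw_j\le1$. In all three cases, Assumption 3.3 gives, along the update segment,
$$\begin{aligned}\|\mathbf H\mathbf D_t\|_F&\le\Big(\sum_jL_j^2w_j\Big)^{1/2}+\varepsilon b\le b(\nu+\varepsilon)=:\Lambda,\\ |\langle\mathbf D_t,\mathbf H\mathbf D_t\rangle_F|&\le\sum_jL_jw_j+\varepsilon b^2\le b^2(\mu+\varepsilon)=:Q.\end{aligned}$$
Integrate the first bound along the segment, and use the second in Taylor's formula. This gives (6) with $g_t=\gamma\|\mathbf G_t\|_*/\sqrt p$ and $a=\gamma+b$.

The constant in (7) satisfies $C\le\gamma^2C_i$, and $\Delta+\alpha^2\sigma^2\le R$. Hence
$$\min_{1\le t\le K}\mathbb E\|\mathbf G_t\|_*\le\frac{\sqrt p\,(1+\ln K)}{K^{1/4}}\Big(\frac R{\gamma\eta}+\gamma\eta C_i\Big).$$
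The stated base step minimizes the right side and gives (4). If the $L_j$ are not all equal, then $L_{\rm avg}$ and $L_{\rm rms}$ are both below $\max_jL_j$, so $C_2<C_3$. The last assertion holds because the right side of (4) is strictly increasing in $C_i$. □
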